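# Quantity versus precision of supervision in machine learning: the case of arbitrary convex regression models with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies how a fixed budget should be divided between the number of training examples and the precision of their supervision. For linear regression and large samples, the cheapest examples are known to be optimal when precision grows at most proportionally to cost. We prove that this holds, up to a squared logarithm, for every convex class of regression functions, all known training and test input distributions, and every sample size. Inputs are sampled independently, the noise is Gaussian, all examples have the same cost, and performance is measured by the minimax mean squared generalization error. More precisely, replacing $d$ examples by $bd$ examples with $b$ times the noise variance multiplies that error by at most a universal constant times $(1+\log d)^2$, for every $b$. For a single linear functional, the factor is a universal constant. The result extends to fixed effects panels with first-order serial correlation, with an additional factor depending on the correlation. If the variance is multiplied only by $b^\alpha$, with $0<\alpha<1$, and $b$ exceeds a suitable power of $1+\log d$, the worst-case factor has exact order $1+\log d/\log b$. We also show that two of the restrictions are necessary. Without convexity, the factor can be exponential in $d$. If costs may differ among examples, there are convex classes for which mixing two costs beats every single cost by a polynomial factor.

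**Keywords** Data collection design · Minimax generalization error · Convex function classes · Fixed effects panel data model · Mutual information

## 1 Introduction

Whoever collects data for supervised learning can often decide how accurate the labels will be. A sensor can be upgraded, an annotator can be given more time, and a measurement can be repeated and averaged. Under a fixed budget, each of these choices reduces the number of examples. Gnecco and Nutarelli (2019) formalized this trade-off for linear regression, assigning the noise variance $kc^{-\alpha}$ to a label of cost $c$. The analysis was then carried over to fixed effects panels (Gnecco and Nutarelli 2020), unbalanced panels (Gnecco et al. 2020), and panels with serially correlated errors (Gnecco et al. 2021). The central finding is a threshold at $\alpha=1$. Below it "many but bad" examples are optimal, above it "few but good" ones are, and at the threshold the cost is irrelevant.

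This finding rests on a large-sample formula, in which the error of least squares is proportional to the noise variance divided by the sample size. No such formula is available for general models, e.g., for shape-constrained or $l_1$-constrained classes with heavy-tailed inputs, very small noise, or a test distribution different from the training one. Thus one would like to know whether the threshold is a peculiarity of least squares or a general property of learning. The difficulty is that cheap labels are attached to different inputs, so they cannot be averaged into a precise label.

We answer this question for the minimax mean squared generalization error, with Gaussian noise, independently sampled inputs, and known input distributions. If $\alpha\le1$ and the model is convex, the smallest cost is optimal among all common costs per example, up to a squared logarithm of the sample size. No assumption of smoothness, boundedness, finite dimension, or large sample is made. The proof compares two minimax errors without evaluating either of them. For $\alpha<1$ and cost ratios that are at least polylogarithmic in the sample size, we determine the exact order of the worst-case loss. We also show that the conclusion fails for $\alpha>1$, for non-convex models, and for designs that mix different costs. The last fact contrasts with the linear case studied by Gnecco (2021), where weighted least squares with unequal supervision times brings no advantage.

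Section 2 introduces the model. Section 3 presents the comparison theorem, which Sect. 4 applies to the choice of the supervision cost. Section 5 deals with sharpness, and Sect. 6 with related work and open points. The longer proofs are in the Appendices.

## 2 Background

We consider the fixed effects panel data model

$$z_{n,t}=\eta_n+f(x_{n,t})+\varepsilon_{n,t},\qquad n=1,\dots,N,\quad t=1,\dots,T. \tag{1}$$

The parameter $\theta=(\eta_1,\dots,\eta_N,f)$ belongs to a known nonempty convex set $\Theta$, and $f$ is a measurable real function on a standard Borel space. The vectors $(x_{1,t},\dots,x_{N,t})$ are independent and identically distributed (i.i.d.) over $t$, with a known but arbitrary law. The error vectors of the units are independent of each other and of the inputs. Each is Gaussian, with mean zero and known covariance matrix $\sigma^2\Psi$, where $\Psi_{t,t'}=\rho^{|t-t'|}$ and $|\rho|<1$. Linear $f$ gives the model of Gnecco et al. (2021) with Gaussian errors. We call *ordinary regression* the case $N=1$, $\eta_1=0$, $\rho=0$.

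A test unit and input are drawn from a known law $Q$. We assume that the function $G\theta:(i,x)\mapsto\eta_i+f(x)$ belongs to $L_2(Q)$ for all $\theta\in\Theta$. The *minimax generalization error* is

$$\inf_{\hat g}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat g-G\theta\|^2, \tag{2}$$

where the norm is that of $L_2(Q)$ and $\hat g$ ranges over all estimators. The expectation is over both training inputs and noise. By Jensen's inequality, allowing randomized estimators does not change (2).

It is convenient to work in a more general setting. Let $\Theta$ be a nonempty convex subset of a real vector space $V$, and let $G$ be a linear map from $V$ to a separable Hilbert space $H$. Let $x$ be a random input with known law. For each $x$, let $A(x):V\to\mathbb R^d$ be a linear map, with $A(x)\theta$ measurable in $x$. A *batch at noise level $s>0$* is

$$B=\big(x,\ A(x)\theta+\sqrt s\,\xi\big), \tag{3}$$

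where $\xi\in\mathbb R^d$ is standard Gaussian and independent of $x$. In ordinary regression, a batch consists of $d$ examples, and $A(x)f=(f(x_1),\dots,f(x_d))$.

We denote by $R(b,s)$ the value of (2), with the norm of $H$, when $b$ independent batches at noise level $s$ are observed. Let $p\in\{1,2,\dots,\infty\}$ be the dimension of the span of $G\Theta$ (the case $p=0$ is trivial). All logarithms are natural unless a base is shown, and we set

$$\nu:=\min\{d,p\},\qquad \ell:=1+\log\nu. \tag{4}$$

The following standard facts are proved in Appendix 1.

**Lemma 2.1**

(a) *$R(b,s)$ is non-increasing in $b$, and $R(b,s)\le\max\{1,s/s'\}\,R(b,s')$ for all $s,s'>0$.*

(b) *If the Bayes risk of every finitely supported prior on $\Theta$ is at most $r<\infty$, then some estimator has risk at most $r$ for all $\theta\in\Theta$. In particular, the infimum defining a finite $R(b,s)$ is attained.*

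(c) *If $R(b,s)\le r<\infty$, some estimator $\tilde g$ based on $3b$ batches at level $s$ satisfies $\mathbb E_\theta\|\tilde g-G\theta\|^4\le243r^2$ for all $\theta\in\Theta$.*

## 3 Minimax generalization error and its comparison across noise levels

The main result compares one precise batch with $b$ noisy ones.

**Theorem 3.1** *There is a universal constant $K$ such that, for every model (3) with convex $\Theta$, every integer $b\ge1$, and every $s\in[1,b]$,*

$$R(b,s)\le K\ell^2\,R(1,1). \tag{5}$$

*If in addition $b/s\ge\ell^2$, then*

$$R(b,s)\le K\left(1+\frac{\ell}{\log(2b/s)}\right)R(1,1). \tag{6}$$

The theorem follows from the next proposition, which turns a rough comparison into a better one.

**Proposition 3.2** *Let $r:=R(1,1)\in(0,\infty)$. Let $m,L\ge1$ and $q\ge2$ be integers, and let $M\ge1$. If $R(m,m)\le Mr$ and $q^L\ge\nu M^3$, then*

$$R(3Lqm,\,m)\le108\,L\,r .$$

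Its proof, given in Appendix 2, is based on the following idea. A Bayesian learner with noisy data receives a hint that makes its error small. At some time, the next noisy batch carries little information about the hint. At that time we draw $m$ parameters independently from the posterior, generate noisy outputs for all of them on one common input, and average the outputs. The result is a precise batch for the average of the $m$ parameters, which belongs to $\Theta$ by convexity. Hence the estimator for precise data works on it. This synthetic batch is almost as useful as the hint, but carries $q$ times less information. After $L$ such replacements, the hint can be discarded.

**Proof of Theorem 3.1** If $r=R(1,1)$ is infinite there is nothing to prove, and if $r=0$ Lemma 2.1(a) applies. So let $0<r<\infty$.

Suppose that $R(m,m)\le Mr$ for all $m\le b$, and that $q^L\ge\nu M^3$. We claim that

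$$R(b,s)\le108\,L\max\{1,\,6Lqs/b\}\,r. \tag{7}$$

Put $m=\lfloor b/(3Lq)\rfloor$. If $m=0$, then $R(b,s)\le sr\le(3Lqs/b)r$. If $m\ge1$, then $m\ge b/(6Lq)$ and $R(b,s)\le\max\{1,s/m\}R(3Lqm,m)$, so Proposition 3.2 gives (7).

Now fix an integer $b_0\ge1$, and let $M=\max_{b\le b_0}R(b,b)/r$. By Lemma 2.1(a), $1\le M\le b_0$. Apply (7) to every $b\le b_0$, with $s=b$, $q=2$ and $L=\lceil\log_2(2\nu M^3)\rceil$. This gives $M\le1296L^2$, hence

$$\sqrt M\le36\,(2+\log_2\nu+3\log_2M).$$

Since $108\log_2M-\sqrt M/2$ is bounded from above, it follows that $M\le K_1\ell^2$ for a universal constant $K_1\ge1$. As $b_0$ is arbitrary and $R(b,s)\le R(b,b)$, this proves (5).

Finally, let $\lambda:=b/s\ge\ell^2$. Take $M=K_1\ell^2$, $q=\lceil\sqrt{2\lambda}\rceil\le3\sqrt\lambda$, and $L=\lceil\log(2\nu M^3)/\log q\rceil$. For a universal constant $K_2$,

$$L\le K_2\big(1+\ell/\log(2\lambda)\big)\le3K_2\sqrt\lambda .$$

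Therefore $6Lqs/b\le54K_2$, and (7) gives (6). □

## 4 Optimal trade-off between training set size and precision of supervision for convex panel data models

We return to (1) and adopt the cost model of Gnecco et al. (2021). The number of units $N$ and the budget $C$ are fixed. All examples have the same cost $c\in[c_{\min},c_{\max}]$, where $c_{\min}>0$ and $C\ge Nc_{\max}$, and

$$T(c)=\left\lfloor\frac{C}{Nc}\right\rfloor,\qquad \sigma^2(c)=kc^{-\alpha},\qquad k,\alpha>0. \tag{8}$$

Let $\mathcal E(c)$ be the resulting minimax generalization error (2), and put $\kappa:=(1+|\rho|)/(1-|\rho|)$.

**Theorem 4.1** *In the model (1), (8) with convex $\Theta$, let $0<\alpha\le1$ and $c\in[c_{\min},c_{\max}]$. Set $b=\lfloor c/c_{\min}\rfloor$ and $\ell=1+\log\min\{NT(c),p\}$. Then*

$$\mathcal E(c_{\min})\le2K\kappa^2\ell^2\,\mathcal E(c). \tag{9}$$

*If $b^{1-\alpha}\ge\ell^2$, the factor $\ell^2$ in (9) can be replaced by $1+\ell/\log(2b^{1-\alpha})$.*

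**Proof** The eigenvalues of $\Psi$ lie in the range $[1/\kappa,\kappa]$ of its spectral density (Gray 2006, Lemma 4.1). Increasing the noise covariance in the positive semi-definite order cannot decrease (2), since an estimator can add Gaussian noise by itself.

Take as a batch at level 1 a panel with $T(c)$ periods and independent errors of variance $\sigma^2(c)/\kappa$, with outputs rescaled to unit noise variance. Then $d=NT(c)$ and $R(1,1)\le\mathcal E(c)$. At cost $c_{\min}$ there are $T(c_{\min})\ge bT(c)$ periods. Moreover, the noise covariance is at most $\kappa\sigma^2(c_{\min})\le2\kappa b^\alpha\sigma^2(c)$ times the identity. Hence

$$\mathcal E(c_{\min})\le R(b,2\kappa^2b^\alpha)\le2\kappa^2R(b,b^\alpha),$$

and Theorem 3.1 applies. □

Thus, among designs with a common cost, the choice $c_{\min}$ has the following properties, with constants depending on $\rho$:

1. if $\alpha\le1$, it is optimal up to a squared logarithm, so better labels never improve a polynomial learning rate;
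2. if $\alpha\le1$ and $p$ is bounded (e.g., for prediction at one point), it is optimal up to a constant, however large $\Theta$ is;
3. if $\alpha<1$ and $\delta>0$, its error is at most a constant times that of any cost $c\ge(NT(c))^{\delta}c_{\min}$, the constant depending also on $\alpha$ and $\delta$.

**Remark 4.1** The proof of (9) uses only $c_{\min}\sigma^2(c_{\min})\le c\,\sigma^2(c)$, so the power law in (8) is not essential. The case $\alpha=1$ includes buying several independent Gaussian labels for each input and averaging them.

**Remark 4.2** For $\alpha>1$, neither extreme cost is nearly optimal in general. Consider ordinary linear regression with $p$ standard Gaussian features (for both training and test) and unconstrained coefficients. The minimax error is $\sigma^2p/(T-p-1)$ if $T\ge p+2$, and is infinite otherwise (see Mourtada 2022). If $C/c=2p+2$, then $\mathcal E(c_{\min})\ge\frac12(c/c_{\min})^{\alpha-1}\mathcal E(c)$. On the other hand, $\mathcal E(c_{\max})=\infty$ as soon as $c_{\max}\ge2c$.

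## 5 Sharpness of the results

All the statements of this section concern ordinary regression, and are proved in Appendix 3.

Let $\Gamma_\alpha(d,b)$ be the supremum of $R(b,b^\alpha)/R(1,1)$ for batches of $d$ examples. The supremum is taken over all convex classes and all training and test distributions with $0<R(1,1)<\infty$. It is the largest factor that can be lost by choosing examples $b$ times cheaper.

**Theorem 5.1** *For every $\alpha\in(0,1]$ there is a constant $K_\alpha$ such that, for all integers $d\ge2$ and $b\ge(1+\log d)^{K_\alpha}$,*

$$\Gamma_\alpha(d,b)\ge\frac1{54}\left(1+\frac{\log d}{\log b}\right).$$

*If $\alpha<1$, then in the same range*

$$\Gamma_\alpha(d,b)\le K_\alpha\left(1+\frac{\log d}{\log b}\right).$$

In particular, for no $\alpha\in(0,1]$ can $\ell^2$ in (9) be replaced by a constant. The next result shows that convexity is needed. Here $R$ is defined as before, although the class is finite.

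**Proposition 5.2** *For every $\alpha\in(0,1]$ there is a constant $K_\alpha$ with the following property. For every $d\ge100$, there is a problem with a finite class, $p=1$, and batches of $d$ examples, such that*

$$R(1,1)\le4e^{-d/K_\alpha},\qquad R(d,d^\alpha)\ge\tfrac12 .$$

Finally, Theorem 4.1 does not extend to competitors that use more than one cost.

**Theorem 5.3** *For every $\alpha\in(0,1]$ there is a constant $K_\alpha$ with the following property. Let $b\ge K_\alpha$ be an integer, $c_{\min}=1$, $c_{\max}=b$, and $\sigma^2(c)=(b/c)^\alpha$. Then there are a budget and a problem with a convex class and $p=1$ such that:*

(a) *$\mathcal E(c)\ge1/K_\alpha$ for every $c\in[c_{\min},c_{\max}]$;*

(b) *spending half of the budget at cost $c_{\min}$ and half at cost $c_{\max}$ gives a minimax generalization error of at most $169\,b^{-\alpha/8}$.*

So, in this problem, expensive labels are of little use as a replacement for cheap ones, but are valuable as a complement.

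**Remark 5.1** The three constructions use test inputs that never occur under the training distribution $P$, but this is only for convenience. Replace both distributions by $(1-\epsilon)P+\epsilon Q$, and multiply all functions by $1/\epsilon$ on the test inputs. Estimators can be projected onto the convex hull of the class, which in these constructions is a polytope. On it, $\epsilon$ times the new loss converges uniformly to the old loss as $\epsilon\to0$. The probability of seeing a test input in training also tends to 0. Hence all ratios of minimax errors converge to their old values.

## 6 Discussion and possible extensions

The choice between more labels and better labels has been studied in several specific settings. Sheng et al. (2008) and Cheng et al. (2022) consider repeated labeling in classification. Dorner and Hardt (2024) prove, under their noise assumptions and for large budgets, that one label per example is best for comparing two binary classifiers. Chaabouni and Gamarnik (2026) give sufficient conditions for sparse recovery from data of two qualities.

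For particular convex models, comparisons like (5) can be deduced from known expressions of the minimax error. The closest is that of Pathak et al. (2024) for ellipsoids under general random designs. Their expression is convex in the information matrix, so it yields (5) for ellipsoids with a constant factor. Other characterizations use metric entropy, for bounded or sub-Gaussian classes with equal training and test distributions (Yang and Barron 1999; Mendelson 2017; Prasadan and Neykov 2024). Donoho (1994) treats linear functionals on convex sets under a fixed design, and Brown et al. (2002) treat smooth classes asymptotically. We know of no earlier comparison valid for all convex classes, input distributions, and quadratic losses.

Several tools are borrowed. Selecting a time by the chain rule for mutual information is in the spirit of Yang and Barron (1999) and Montanari (2008). Averaging independent draws inside a convex set recalls Maurey's empirical method (Pisier 1981). The geometric superposition in step (i) of Appendix 2 adapts an idea of Do Ba et al. (2010). The median devices go back to Nemirovski and Yudin (1983), and moment matching follows Lepski et al. (1999) and Cai and Low (2011). To our knowledge, the repeated compression of a hint and the constructions behind Theorems 5.1 and 5.3 are new.

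Some questions remain open. At $\alpha=1$, we have only placed $\sup_b\Gamma_1(d,b)$ between the orders $\log d/\log\log d$ and $(\log d)^2$. The proof shows that a good estimator exists, but does not provide an efficient algorithm. It also does not cover non-Gaussian noise, unknown input distributions, or non-quadratic losses.

## Appendix 1: proof of Lemma 2.1

(a) An estimator can discard batches and add noise, so it suffices to treat $\lambda:=s/s'>1$. Fix $\theta_0\in\Theta$, and replace each output vector $z$ by $A(x)\theta_0+(z-A(x)\theta_0)/\sqrt\lambda$. This gives batches at level $s'$ for the parameter $\theta_\lambda:=\theta_0+(\theta-\theta_0)/\sqrt\lambda\in\Theta$. If $\hat g$ estimates $G\theta_\lambda$, then $G\theta_0+\sqrt\lambda(\hat g-G\theta_0)$ estimates $G\theta$ with $\lambda$ times the squared error.

(b) This is a classical minimax theorem (Le Cam 1986), and we include its short proof. The laws $P_\theta$ of the data are mutually absolutely continuous. Fix $\theta_0\in\Theta$. For $\epsilon>0$, let $E_{\theta,\epsilon}$ be the set of estimators in $L_2(P_{\theta_0};H)$ whose risk at $\theta$ is at most $r+\epsilon$. These sets are convex, and are closed by Fatou's lemma, hence they are weakly closed. The set $E_{\theta_0,1}$ is bounded, hence weakly compact. So it is enough to show that finite intersections are nonempty.

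Let $F\subset\Theta$ be finite and contain $\theta_0$. The vectors of $\mathbb R^F$ that dominate the risk vector of some estimator form a nonempty convex set. If it were disjoint from $(-\infty,r+\epsilon)^F$, a separating hyperplane would give a prior on $F$ with Bayes risk at least $r+\epsilon$, a contradiction.

(c) Compute three independent estimates, each with risk at most $r$. Let $e_1,e_2,e_3$ be their distances from $G\theta$, and let $e$ be the median distance. The closest pair of estimates is at mutual distance at most $2e$, and contains an estimate within $e$ of $G\theta$. Thus either member $\tilde g$ of this pair is within $3e$ of $G\theta$. Finally, $e^4\le\sum_{i<j}e_i^2e_j^2$, whose expectation is at most $3r^2$. □

## Appendix 2: proof of Proposition 3.2

If $m<L$, Lemma 2.1(a) gives $R(3Lqm,m)\le mr\le Lr$. So assume $m\ge L$. By Lemma 2.1(b), we may draw $\theta$ from a finitely supported prior and bound the Bayes risk. Let $\hat g$ be an estimator based on one batch at level 1, with risk at most $r$ on the whole of $\Theta$.

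Let $B_1,B_2,\dots$ be batches at level $m$, i.i.d. given $\theta$, and put $S_t=(B_1,\dots,B_t)$. A *hint at time $t$* is a random variable $U$ such that, given $\theta$, the pair $(U,S_t)$ is independent of $(B_{t+1},B_{t+2},\dots)$. Its *information* and *distortion* are

$$J:=I(U;\theta\mid S_t),\qquad D:=\mathbb E\big\|G\theta-\mathbb E[G\theta\mid U,S_t]\big\|^2,$$

where $I$ denotes mutual information. A hint at time $t$ is also a hint at all later times. Every auxiliary variable below is generated with fresh randomness.

**(i)** *There is a hint at time $3m$ with $J\le\nu M/2$ and $D\le4r$.*

Write $S=S_{3m}$. Since $R(m,m)\le Mr$,

$$\mathbb E\big\|G\theta-\mathbb E[G\theta\mid S]\big\|^2\le Mr. \tag{A.1}$$

Suppose first that $\nu=p$. Let $U$ be $G\theta$ plus a centered Gaussian vector with covariance $(r/p)\,\mathrm{Id}$ on the span of $G\Theta$. Then $D\le r$. Moreover, $J$ is at most the expected Kullback–Leibler divergence between two Gaussian laws with this covariance, centered at $G\theta$ and at $\mathbb E[G\theta\mid S]$. By (A.1), this is at most $pM/2$.

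Suppose now that $\nu=d$. Given $S$, let $\theta_0=\theta,\theta_1,\theta_2,\dots$ be i.i.d. from the posterior. With $\gamma=(2M)^{-1/2}$, put

$$\vartheta:=(1-\gamma)\sum_{i\ge0}\gamma^i\theta_i=(1-\gamma)\theta+\gamma\vartheta'.$$

Given $S$, the variable $\vartheta'$ is independent of $\theta$ and has the same law as $\vartheta$. Both lie in the convex hull of the support of the prior, which is a polytope contained in $\Theta$. Let $U=(x,A(x)\vartheta+\xi)$ be a batch at level 1 for $\vartheta$.

Fix the values of $S$ and $x$, and write $A=A(x)$. The mutual information between $\theta$ and the output vector is

$$h(A\vartheta+\xi)-h(\gamma A\vartheta'+\xi)\le h(A\vartheta+\xi)-h\big(\gamma(A\vartheta'+\xi)\big)=d\log(1/\gamma).$$

Here $h$ is differential entropy, which is finite for these variables. The inequality holds because adding independent Gaussian noise of variance $1-\gamma^2$ cannot decrease $h$. Thus $J\le\frac d2\log(2M)\le dM/2$.

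By (A.1), $\mathbb E\|G\theta_i-G\theta\|^2\le2Mr$ for $i\ge1$. Convexity of the squared norm then gives

$$\mathbb E\|G\vartheta-G\theta\|^2=\gamma^2\,\mathbb E\|G\vartheta'-G\theta\|^2\le r .$$

Since also $\mathbb E\|\hat g(U)-G\vartheta\|^2\le r$, we obtain $D\le\mathbb E\|\hat g(U)-G\theta\|^2\le4r$.

**(ii)** *From a hint $U$ at time $t$, with information $J$ and distortion $D$, one can construct a hint $U'$ at a time $t'\in[t,t+qm)$ with*

$$J'\le J/q,\qquad D'\le(1+2/m)D+2r. \tag{A.2}$$

The chain rule and the data processing inequality give

$$\sum_{i=t}^{t+qm-1}I(U;B_{i+1}\mid S_i)=I(U;B_{t+1},\dots,B_{t+qm}\mid S_t)\le J .$$

Hence there is a deterministic $t'\in[t,t+qm)$ such that, with $S=S_{t'}$,

$$I(U;B_{t'+1}\mid S)\le\frac J{qm}. \tag{A.3}$$

Given $(U,S)$, draw $\theta_1,\dots,\theta_m$ i.i.d. from the conditional law of $\theta$, independently of $\theta$ itself. Draw one fresh input $x$ and fresh standard Gaussian vectors $\xi_1,\dots,\xi_m$. Set

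$$z_i=A(x)\theta_i+\sqrt m\,\xi_i,\qquad U'=\Big(x,\ \frac1m\sum_{i=1}^mz_i\Big).$$

As $U'$ is generated from $(U,S)$ and fresh randomness, it is a hint at time $t'$.

Each triple $(U,S,(x,z_i))$ has the same law as $(U,S,B_{t'+1})$. The input $x$ is independent of $(U,S)$, and the $z_i$ are independent given $(U,S,x)$. Also, $U'$ and $\theta$ are independent given $(U,S)$. Therefore, by (A.3),

$$J'\le I(U';U\mid S)\le I(U;z_1,\dots,z_m\mid S,x)\le\sum_{i=1}^mI(U;z_i\mid S,x)=m\,I(U;B_{t'+1}\mid S)\le\frac Jq .$$

Next, $\bar\theta:=\frac1m\sum_i\theta_i$ belongs to $\Theta$, and

$$\frac1m\sum_iz_i=A(x)\bar\theta+\frac1{\sqrt m}\sum_i\xi_i .$$

The last term is standard Gaussian, and it is independent of $x$. Together they are independent of $\bar\theta$. So $U'$ is a batch at level 1 for $\bar\theta$, and $\mathbb E\|\hat g(U')-G\bar\theta\|^2\le r$.

Let $g^*=\mathbb E[G\theta\mid U,S]$ and $D^*=\mathbb E\|G\theta-g^*\|^2$. Then $D^*\le D$, because $t'\ge t$. Conditional independence of the $\theta_i$ gives $\mathbb E\|G\bar\theta-g^*\|^2=D^*/m$. Since $\mathbb E[G\theta\mid U,S,U']=g^*$, orthogonality yields

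$$D'\le\mathbb E\|G\theta-\hat g(U')\|^2=D^*+\mathbb E\|g^*-\hat g(U')\|^2\le D^*+\frac{2D^*}m+2r .$$

This proves (A.2).

**(iii)** *There is a hint at a time $t\in[3m,3Lqm]$ with $J\le1/(2M^2)$ and $D\le45Lr$.*

Apply (ii) $L$ times to the hint from (i). The final time is at most $3m+Lqm\le3Lqm$. The information is at most $\nu M/(2q^L)\le1/(2M^2)$. As $m\ge L$, the distortion is at most $(1+2/m)^L(4+2L)r\le6e^2Lr\le45Lr$.

**(iv)** *Discarding this hint increases the Bayes risk by at most $63r$.*

Write $S=S_t$. By Lemma 2.1(c), there is a function $\tilde g$ of $S$ such that $\Delta(\theta):=G\theta-\tilde g$ satisfies $\mathbb E\|\Delta\|^4\le243M^2r^2$.

Let $\pi_1$ and $\pi_0$ be the posteriors given $(U,S)$ and given $S$, and put $Y=\sum_\theta\big(\sqrt{\pi_1(\theta)}-\sqrt{\pi_0(\theta)}\big)^2$. This squared Hellinger distance is at most 2. It is also at most the Kullback–Leibler divergence of $\pi_1$ from $\pi_0$, whose expectation is $J$. Hence $\mathbb EY^2\le2J\le M^{-2}$. By the Cauchy–Schwarz inequality,

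$$\big\|\mathbb E[G\theta\mid U,S]-\mathbb E[G\theta\mid S]\big\|^2=\Big\|\sum_\theta\Delta(\theta)\big(\pi_1(\theta)-\pi_0(\theta)\big)\Big\|^2\le2Y\Big(\mathbb E\big[\|\Delta\|^2\mid U,S\big]+\mathbb E\big[\|\Delta\|^2\mid S\big]\Big).$$

The expectation of the left-hand side is exactly the increase in Bayes risk. That of the right-hand side is at most $4(\mathbb EY^2)^{1/2}(\mathbb E\|\Delta\|^4)^{1/2}\le4\sqrt{243}\,r\le63r$.

By (iii) and (iv), the Bayes risk with $3Lqm$ batches is at most $45Lr+63r\le108Lr$. □

## Appendix 3: proofs of the results in Section 5

We use three preliminary facts.

*Moment matching.* Let $\zeta,\zeta'$ take values in $[-1,1]$ and have equal moments of all orders less than $j$, where $j\ge1$. Assume $\mathbb E\zeta'=0$. For $s\ge1$, let $\psi,\psi'$ be their laws convolved with the $N(0,s)$ density $\phi_s$. Then

$$\int\frac{\psi^2}{\psi'}=1+\int\frac{(\psi-\psi')^2}{\psi'}\le1+e^{1/2}\sum_{i\ge j}\frac{(\mathbb E\zeta^i-\mathbb E\zeta'^i)^2}{i!\,s^i}\le1+12s^{-j}. \tag{A.4}$$

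Indeed, $\psi'\ge e^{-1/2}\phi_s$ by Jensen's inequality. The series comes from expanding $\int\phi_s(z-a)\phi_s(z-a')/\phi_s(z)\,dz=e^{aa'/s}$.

*Two laws.* Let $\mathcal P_j$ be the Legendre polynomial of degree $j\ge2$, which satisfies $|\mathcal P_j|\le1$ on $[-1,1]$. Let $\mu_\pm$ have densities $(1\pm\mathcal P_j)/2$ on this interval. Their moments of order less than $j$ are those of the uniform law. For odd $j$, the law $\mu_-$ is the reflection of $\mu_+$, and the $j$-th moment $m_j$ of $\mu_+$ is positive.

*Two priors.* Suppose that a real target is constant under each of two priors, with values differing by $\Delta$. If the two laws of the data are at total variation distance $\mathrm{TV}$, then the minimax error is at least

$$\Delta^2(1-\mathrm{TV})/4. \tag{A.5}$$

Indeed, if $\psi_+,\psi_-$ are their densities, the equal mixture of the priors has Bayes risk $\frac{\Delta^2}2\int\psi_+\psi_-/(\psi_++\psi_-)$. We also use the standard bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

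**Proof of Theorem 5.1** The upper bound follows from (6) with $s=b^\alpha$, once $K_\alpha$ is large enough and at least $2/(1-\alpha)$.

For the lower bound, a class whose functions vanish on the training inputs shows that $\Gamma_\alpha\ge1$. This settles the case $d<b^5$. Otherwise, let $L\ge1$ be the largest integer with $b^{3L+2}\le d$. Then $L\le\log d$ and $1+\log d/\log b\le9L$. It suffices to construct a convex problem with

$$R(1,1)\le3,\qquad R(b,b^\alpha)\ge L/2 .$$

We may assume $b\ge100$. Fix an odd $j\ge3/\alpha$.

**(i)** *Construction.* Take a rooted tree with $2^{b^{3i}}$ nodes at level $i$, for $i=1,\dots,L+1$, in which nodes of the same level have equally many children. The parameter $w$ is a probability distribution on the leaves, and $w_v$ denotes the mass of the leaves descending from the node $v$.

A training input consists of the following independent variables:

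- for each node $v$, a uniform sign $\tau_v$ and a variable $\zeta_v\sim\mu_+$;
- a type $\iota\in\{0,\dots,L\}$, with $\pi_i:=\Pr(\iota=i)=b^{3i+1}/d$ for $1\le i\le L$ (these numbers sum to at most 1).

Set $f_w=0$ if $\iota=0$. If $\iota=i\ge1$, set

$$f_w=\sum_{u\text{ at level }i}\tau_u\sum_{v\text{ child of }u}w_v\zeta_v .$$

Test inputs have a separate type, on which $f_w=\sum_uw_u\tau_u$, with the sum over levels $1,\dots,L$. The class is convex, and the loss is $\sum_u(\hat w_u-w_u)^2$ over these levels. The squared diameter of the class in this loss is at most $2L$.

**(ii)** *The precise design has $R(1,1)\le3$.* For $u$ at level $i\le L$, put $\omega_u=\sum_{v\text{ child of }u}w_v^j$. Condition on $\iota=i$ and on the signs, and expand the $j$-th power of the output $z$ into monomials. By moment matching, only the pure powers $(w_v\tau_u\zeta_v)^j$ have expectations that depend on the signs. Hence

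$$\mathbb E[z^j\tau_u\mid\iota=i]=m_j\omega_u .$$

So $1\{\iota=i\}z^j\tau_u/(\pi_im_j)$ has mean $\omega_u$. Since $|f_w|\le1$ on training inputs, its variance is at most $K'/\pi_i$, where $K'$ depends only on $j$.

Form $16b^{3i}$ disjoint groups of $\lfloor d/(16b^{3i})\rfloor$ examples, and let $\hat\omega_u$ be the median of the group means of this variable. Each group mean has variance at most $32K'/b$. Put $\epsilon=2\sqrt{32K'/b}$. By Chebyshev's and Hoeffding's inequalities,

$$\Pr(|\hat\omega_u-\omega_u|>\epsilon)\le e^{-2b^{3i}}.$$

By a union bound, all these errors are at most $\epsilon$, except on an event of probability at most $1/b$.

Let $\hat w_u=\max\{\hat\omega_u-\epsilon,0\}^{1/j}$ and $\epsilon'=(2\epsilon)^{1/j}$. Outside the exceptional event, $\max_vw_v-\epsilon'\le\hat w_u\le w_u$, where $v$ ranges over the children of $u$. Since $w_u\max_vw_v\ge\sum_vw_v^2$,

$$(w_u-\hat w_u)^2\le w_u(w_u-\hat w_u)\le w_u^2-\sum_{v\text{ child of }u}w_v^2+\epsilon'w_u .$$

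Summed over $u$, the squares telescope across levels, so the loss is at most $1+L\epsilon'$. After projecting the estimate onto the class, the risk is at most $1+L\epsilon'+2L/b$. This is at most 3 if $K_\alpha$ is large enough.

**(iii)** *The cheap design has $R(b,b^\alpha)\ge L/2$.* There are $bd$ examples at level $s=b^\alpha$, and $s^{-j}\le b^{-3}$. Let $w$ be the point mass at a uniformly random leaf $y$, with ancestors $y_1,\dots,y_{L+1}=y$. Then $f_w=\tau_{y_i}\zeta_{y_{i+1}}$ on inputs of type $i\ge1$.

Define a reference law $P_*$ with the same inputs. Under $P_*$, an output is pure noise if $\iota=0$. Otherwise, it is noise plus an independent variable uniform on $[-1,1]$. Let $\lambda_y$ be the likelihood ratio of one example with respect to $P_*$, and let $\Lambda_y$ be that of the whole sample.

Suppose that the last common ancestor of two leaves $y,y'$ is at level $a\in\{1,\dots,L+1\}$. Then $\mathbb E_*[\lambda_y\lambda_{y'}\mid\iota=i]$ is:

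- at most 13 if $1\le i<a$, by (A.4) with $j=1$, applied conditionally on the input;
- at most $1+12b^{-3}$ if $i=a$, by (A.4) applied conditionally on the shared sign, since the two $\zeta$ variables are independent;
- equal to 1 if $i>a$, since the two function values are independent and uniform, and also if $i=0$.

Consequently,

$$\mathbb E_*[\Lambda_y\Lambda_{y'}]\le\exp\Big(12\,b\sum_{i<a}b^{3i+1}+12\,b^{-2}b^{3a+1}\Big)\le\exp(36\,b^{3a-1}).$$

Averaging over two independent uniform leaves, and using $b\ge100$, we get

$$\mathbb E_{y,y'}\Big[1\{y_1=y_1'\}\,\mathbb E_*[\Lambda_y\Lambda_{y'}]\Big]\le\sum_{a\ge1}2^{-b^{3a}}e^{36b^{3a-1}}\le\frac1{16}. \tag{A.6}$$

Now let $y$ be the true leaf and $y'$ a draw from the posterior. Let $\bar\Lambda$ be the average of $\Lambda_y$ over the leaves. The joint density of $y$, $y'$ and the data, with respect to two uniform laws and $P_*$, is $\Lambda_y\Lambda_{y'}/\bar\Lambda$. The event $\{\bar\Lambda\le1/4\}$ has probability $\mathbb E_*[\bar\Lambda\,1\{\bar\Lambda\le1/4\}]\le1/4$. So (A.6) gives

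$$\Pr(y_1=y_1')\le\frac14+\frac4{16}=\frac12 .$$

If $y_1\ne y_1'$, the two targets are at squared distance $2L$. The Bayes risk is half of their expected squared distance, hence it is at least $L/2$. □

**Proof of Proposition 5.2** Fix an odd $j\ge3/\alpha$. A training input consists of i.i.d. variables $\zeta_1,\dots,\zeta_{n_0}\sim\mu_+$. The class consists of the $2n_0$ functions $\pm\zeta_v$. At the single test input, each function takes its sign as value.

In the precise design, the outputs are i.i.d. with one of two distinct densities $\psi_\pm$, determined by the sign and by $j$. The likelihood ratio test errs with probability at most $(\int\sqrt{\psi_+\psi_-})^d=e^{-d/K_\alpha}$. This gives the first bound.

In the cheap design, there are $D=d^2$ examples at level $s=d^\alpha$. Fix the sign and draw $v$ uniformly. Let $P_*$ be the law under which each output is noise plus an independent uniform variable. By (A.4), $\mathbb E_*[\lambda_v\lambda_{v'}]$ is at most 13 for $v=v'$, and at most $1+12s^{-j}$ otherwise. So the divergence of the law of the data from $P_*$ satisfies

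$$\chi^2\le13^D/n_0+\exp(12Ds^{-j})-1. \tag{A.7}$$

Here $12Ds^{-j}\le12/d$, so $\chi^2\le1/4$ for $d\ge100$ and $n_0$ large enough. The laws for the two signs are therefore at total variation distance at most $1/2$. The second bound follows from (A.5) with $\Delta=2$. □

**Proof of Theorem 5.3**

**(i)** *Construction.* The absolute value is not a polynomial, so infinitely many of its Legendre coefficients are nonzero. Hence there is $j\ge6/\alpha$ for which the first absolute moments of $\mu_+$ and $\mu_-$ differ, say by $\Delta>0$. Put

$$\delta=b^{-\alpha/16},\qquad d=\lceil\delta^{-5}\rceil\le b,\qquad C=2bd,\qquad q_1=\frac1{10bd},\qquad q_2=\delta^3 .$$

Let $\sigma_1=b^{\alpha/2}$ and $\sigma_2=1$ be the standard deviations of cheap and precise labels, and set $a_i=\sigma_i/(q_i\delta)$.

There are $2n_0$ indices $v$, half called positive and half negative. The parameter $w$ is a probability vector on them. A training input has a type $\iota$ uniform on $\{1,2\}$. Given $\iota=i$, it contains independent variables $e_v\sim\mathrm{Bernoulli}(q_i)$ and $\zeta_v\sim\mu_\pm$, according to the sign of $v$. On type $i$, set $f_w=a_iF_i$, where

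$$F_1=\sum_vw_ve_v|\zeta_v|,\qquad F_2=\sum_vw_ve_v\zeta_v .$$

At the single test input, $f_w$ equals $Gw:=\sum_vw_v\,\mathbb E|\zeta_v|$. This target is proportional to the mean training output.

**(ii)** *Proof of (b).* The mixed design has $bd$ cheap and $d$ precise examples. Define

$$\varphi_2(y)=\sqrt{y^2+\delta^4}-\delta^2,\qquad\varphi_1(y)=y-\varphi_2(y).$$

Both functions vanish at 0, are 2-Lipschitz, and have second derivatives bounded by $\delta^{-2}$ in absolute value. Also, $\varphi_2$ is even, $0\le\varphi_2(y)\le|y|$, and $0\le\varphi_1(y)\le\min\{y,\delta^2\}$ for $y\ge0$.

Put $W_i=(2/q_i)\,1\{\iota=i\}\,\varphi_i(z/a_i)$. The estimator is the average of $W_1$ over the cheap examples plus the average of $W_2$ over the precise ones. Let $W_i^0$ be obtained by replacing $z/a_i$ with $F_i$. This replacement changes each average by at most $4\sigma_i/(q_ia_i)=4\delta$ in root mean square.

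The bound on the second derivative gives $|\varphi_i(y+y')-\varphi_i(y)-\varphi_i(y')|\le\delta^{-2}|yy'|$. By induction,

$$\Big|\varphi_i\Big(\sum_vy_v\Big)-\sum_v\varphi_i(y_v)\Big|\le\delta^{-2}\sum_{v<v'}|y_vy_{v'}| .$$

Apply this to the independent terms of $F_i$. Since $q_i\le\delta^3$,

$$\Big|\mathbb EW_i^0-\sum_v\mathbb E\varphi_i(w_v|\zeta_v|)\Big|\le\frac{q_i}{2\delta^2}\le\frac\delta2 .$$

As $\varphi_1+\varphi_2$ is the identity, the noise-free estimator has bias at most $\delta$.

Moreover, $|F_i|\le1$ and $\mathbb E[\,|F_i|\mid\iota=i]\le q_i$. Hence $\mathbb E(W_1^0)^2\le2\delta^2/q_1$ and $\mathbb E(W_2^0)^2\le2/q_2$. So the variance of the noise-free estimator is at most

$$\frac{2\delta^2}{q_1bd}+\frac2{q_2d}\le22\delta^2 .$$

The root mean square error of the actual estimator is therefore at most $(8+\sqrt{23})\delta\le13\delta$, which proves (b).

**(iii)** *Proof of (a).* At cost $c_{\min}$ there are $D=2bd\le2b^2$ examples. Consider two priors, under which $w$ is the point mass at a uniformly random positive or negative index $v$. With probability at least $1-Dq_1/2=9/10$, no example has both $\iota=1$ and $e_v=1$. So setting $f_w=0$ on type 1 changes each law of the data by at most $1/10$ in total variation.

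On type 2, the rescaled output $z/a_2$ is $e_v\zeta_v$ plus noise of variance $s=b^\alpha/a_2^2=b^{\alpha/2}$, and $s^{-j}\le b^{-3}$. Let $P_*$ be obtained from the modified model by replacing $e_v\zeta_v$ with the product of fresh $\mathrm{Bernoulli}(q_2)$ and uniform variables. The moments of order less than $j$ match, so (A.7) holds again, now with $12Ds^{-j}\le24/b$.

For $b$ and then $n_0$ large enough, each modified law is thus within $1/10$ of $P_*$ in total variation. The two original laws are within $4/10$ of each other, and (A.5) gives $\mathcal E(c_{\min})\ge\Delta^2/7$. Finally, Theorem 4.1 with $p=1$ and $\rho=0$ yields $\mathcal E(c)\ge\Delta^2/(14K)$ for every $c\in[c_{\min},c_{\max}]$. □
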